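# How Many Varying Coefficients With Zero Regions Can Be Estimated: The Dimension Limit of Soft-Thresholding

Claude

*Autonomous unpublished manuscript*

**Summary.** In the soft-thresholded varying coefficient model, each coefficient is a thresholded latent function of a scalar index. We take the latent functions from a Hölder ball of smoothness $m>1/2$. For $p\le n$ well-conditioned sub-Gaussian covariates and normal errors, we show that the minimax integrated squared error is of exact order
$$p\,\{n^{-2m/(2m+1)}+(p/n)^{\min(2m,3)}\}.$$
The second term is absent from the existing rate and persists without noise. Hence, for every $m\ge 3/2$, uniformly consistent estimation is possible if and only if $p=o(n^{3/4})$. The obstruction comes from nonzero regions shorter than a multiple of $p/n$. Excluding such regions at the two ends of the domain changes the exponent $\min(2m,3)$ to $\min(2m,5)$, and excluding them everywhere changes it to $2m$. One polynomial-time estimator, given the model constants, attains all three rates. Up to logarithmic factors, the results extend to covariates with bounded entries in place of sub-Gaussian ones, and to sparse models with polynomially many sub-Gaussian covariates.

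**Key words:** Diverging dimension; Minimax lower bound; Soft-thresholding; Varying coefficient model; Zero region.

## 1. Introduction

Suppose that we observe $n\ge3$ independent copies $(X_i,W_i,Y_i)$ of
$$Y=\sum_{j=1}^pX_j\beta_j(W)+\epsilon,\qquad W\in[0,1].$$
To let an effect vanish on intervals, Yang et al. (2023) write $\beta_j=\zeta(\theta_j)$, where $\theta_j$ has smoothness $m$ and
$$\zeta(x)=(x-\alpha)_+-(-x-\alpha)_+,\qquad\alpha>0.$$
Kang et al. (2018) used this representation earlier for images.

With $s$ nonzero coefficients and $q$ spline basis functions, Theorem 1 of Yang et al. (2023) gives a squared error of $O_p(sq/n+sq^{-2m})$. The best $q$ yields $sn^{-2m/(2m+1)}$, and their Condition (C6) then allows any $s=o(n^{2m/(2m+1)})$. This suggests that nearly $n$ coefficients can be estimated when $m$ is large. Their theorem also assumes that a Hessian depending on the unknown coefficients has a bounded inverse (their Condition (C4)). We determine what is possible without such an assumption.

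The answer differs because thresholding can confine all the information about a parameter to a short interval. A parabola that exceeds $\alpha$ on an interval of length $h$ leaves a bump of height about $h^2$ and no trace elsewhere. At an end of the domain, a line leaves a ramp of height about $h$. If $s$ coefficients have such pieces on the same interval, and that interval contains fewer than $s$ observations, their heights cannot be separated. Smoothness does not help, since the latent functions are polynomials. Most of our work goes into showing that these two examples account for the entire additional risk.

The closest minimax study is that of Klopp and Pensky (2015). For $s$ smooth coefficients, they prove a lower bound of order $sn^{-2m/(2m+1)}$. Their upper bounds need a sample size condition which, in the Gaussian and Bernoulli examples of the arXiv version, restricts $s$ to order at most $n^{1/4}$. Raskutti et al. (2012) treat sparse additive models, where the risk is likewise a sum of univariate risks and a selection cost. For $m>3/2$ and large $s$, our lower bound exceeds such rates by a power of $n$. Juditsky et al. (2009) found a different anomaly of composite functions, namely a polynomial gap between their supremum norm and $\mathcal L_2$ rates.

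We use the following notation. The Euclidean norm is $|\cdot|$, the length of an interval $I$ is $|I|$, and $\mathcal I(\cdot)$ is an indicator. For a vector function $g$, let $\|g\|^2=\sum_j\int_0^1g_j^2$, and let $\mathcal Xg\in\mathbb R^n$ have entries $X_i^Tg(W_i)$. On $\mathbb R^n$ we put $\langle y,z\rangle_n=y^Tz/n$, with norm $\|\cdot\|_n$. The total variation of $g_j$ on an interval $B$ is $\mathrm{TV}_B(g_j)$. Positive constants $c,C$ may change between lines and depend only on the fixed quantities $m,L,\alpha,M,\sigma$ of Section 2.

## 2. Regularity conditions

Fix $m>1/2$ and $L>\alpha>0$, and put $d=\lceil m\rceil-1$. Let $\mathbb F$ be the set of functions on $[0,1]$ with
$$\max_{0\le r\le d}\|\theta^{(r)}\|_\infty\le L,\qquad|\theta^{(d)}(w)-\theta^{(d)}(w')|\le L|w-w'|^{m-d}.$$

A *nonzero region* of $\zeta(\theta)$ is a connected component of $\{w:\zeta(\theta(w))\ne0\}$. It is an *end region* if it contains $0$ or $1$, and an *interior region* otherwise. Given $\delta_{\rm end},\delta_{\rm int}\in[0,1]$, let $\mathbb H$ consist of the functions $\zeta(\theta)$, $\theta\in\mathbb F$, whose end regions have length at least $\delta_{\rm end}$ and whose interior regions have length at least $\delta_{\rm int}$. The unrestricted model has $\delta_{\rm end}=\delta_{\rm int}=0$.

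For $1\le s\le p$, let $\mathbb B$ be the set of $\beta\in\mathbb H^p$ with at most $s$ nonzero components. The minimax risk is
$$\mathcal R=\inf_{\hat\beta}\sup_{\beta\in\mathbb B}\mathrm E\|\hat\beta-\beta\|^2.$$

The law of $(X,W,\epsilon)$ does not depend on $\beta$. We use the following conditions, with $M\ge1$ and $\sigma>0$ fixed.

**(A1)** $W$ has a density with values in $[1/M,M]$.

**(A2)** The eigenvalues of $\mathrm E(XX^T\mid W)$ lie in $[1/M,M]$ almost surely.

**(A3)** $\mathrm E\{\exp(t\epsilon)\mid X,W\}\le\exp(\sigma^2t^2/2)$ for all real $t$.

**(A4)** $\mathrm E[\exp\{(u^TX)^2/M^2\}\mid W]\le2$ for all unit vectors $u$.

**(A4′)** $\max_j|X_j|\le M$ almost surely.

Conditions (A1), (A2), (A3) and (A4′) correspond to (C5), (C2), (C3) and (C1) of Yang et al. (2023). Condition (A4) is an alternative to (A4′) that removes all logarithmic factors when $s=p$. It allows an intercept, correlated covariates, and dependence between $X$ and $W$. By *normal errors* we mean that $\epsilon\sim N(0,\sigma^2)$ independently of $(X,W)$.

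## 3. Main results

Both bounds are expressed through the nondecreasing function
$$\psi(t)=n^{-2m/(2m+1)}+t^{2m}+t^5\,\mathcal I(\delta_{\rm int}<t)+t^3\,\mathcal I(\delta_{\rm end}<t).$$

**Theorem 1 (Lower bound).** *Assume (A1), (A2), normal errors and $s\le n$. With $c_0=1/(2M)$,*
$$\inf_{\hat\beta}\sup_{\beta\in\mathbb B}\Pr\big\{\|\hat\beta-\beta\|^2\ge c\,s\,\psi(c_0s/n)\big\}\ge c.$$
*If the first term of $\psi$ is deleted, the bound holds for every error law, including $\epsilon=0$.*

For the upper bound we distinguish two cases.

- **Case I.** Condition (A4) holds. Put $N=s\log(ep/s)+\log n$ and $\Lambda=1$.
- **Case II.** Condition (A4′) holds and $s=p$. Put $N=p\log n$ and $\Lambda=\log^2n$.

**Theorem 2 (Upper bound).** *Assume (A1)–(A3) and Case I or II. The penalized estimator of Section 4 satisfies*
$$\sup_{\beta\in\mathbb B}\mathrm E\|\hat\beta-\beta\|^2\le Cs\left\{\psi\Big(\frac{CN\Lambda}{n}\Big)+\frac{\log(ep/s)}{n}\right\}.$$
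*If $s=p$, the iterative estimator of Section 4 satisfies the same bound, and for fixed $m$ it takes a number of operations polynomial in $n$ and $p$.*

The estimators use $m,L,\alpha,M$ and $s$. They do not use $\delta_{\rm end}$, $\delta_{\rm int}$ or the design distribution. In the operation count, maximizing a polynomial of degree at most $d$ on an interval counts as one operation.

**Corollary 1 (Exact rate).** *Assume (A1), (A2), (A4), normal errors and $s=p\le n$. There is a constant $C_0$ such that, in each row of the table,*
$$\mathcal R\asymp p\,\{n^{-2m/(2m+1)}+(p/n)^\kappa\}.$$

| End regions | Interior regions | $\kappa$ |
|---|---|---|
| $\delta_{\rm end}<c_0p/n$ | any $\delta_{\rm int}$ | $\min(2m,3)$ |
| $\delta_{\rm end}\ge C_0p/n$ | $\delta_{\rm int}<c_0p/n$ | $\min(2m,5)$ |
| $\delta_{\rm end}\ge C_0p/n$ | $\delta_{\rm int}\ge C_0p/n$ | $2m$ |

*In each row, $\mathcal R\to0$ if and only if $p=o(n^{\kappa/(\kappa+1)})$. The rate $pn^{-2m/(2m+1)}$ is attainable if and only if $p=O(n^{1-2m/\{\kappa(2m+1)\}})$.*

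For example, take $m=4$, $s=p\asymp n^{7/8}$, independent random signs as covariates, an independent uniform index, and normal errors. The dimension requirement in (C6) of Yang et al. (2023) holds with $q\asymp n^{1/9}$, and their rate for the squared error is $n^{-1/72}$. The minimax risk in the unrestricted model is instead of order $n^{1/2}$. It is still of order $n^{1/4}$ when short end regions are excluded. By Theorem 1, this failure also occurs in probability.

We do not claim that these examples satisfy (C4). They show that no estimator achieves the published rate throughout the range of (C6) without a further restriction on the coefficients. The last row of the table supplies an explicit restriction that suffices, and the first two rows show that its order $p/n$ cannot be reduced in general.

## 4. Detailed implementation of the estimators

The constants $A$, $C_1$ and $C_2$ below are taken sufficiently large, in this order. All partition intervals are closed on the left and open on the right, except that the last one contains $1$.

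**(1) Partitions.** Choose integer powers of two $b$ and $K$ with
$$C_1N/n\le b<2C_1N/n,\qquad C_2\Lambda\le K<2C_2\Lambda,$$
and put $\ell=Kb$. If $\ell>1/2$, return $\hat\beta=0$. Otherwise let $q$ be the largest power of two not exceeding $\min(n^{1/(2m+1)},1/\ell)$, and put $\tau=q^{-m}$. Then
$$\tau^2+q/n\le C\{n^{-2m/(2m+1)}+\ell^{2m}\}.\tag{1}$$
Divide $[0,1]$ into *knot intervals* of length $1/q$, these into *cells* $J$ of length $\ell$, and these into *bins* $B$ of length $b$. Let $\Pi g$ be the step function that equals, on each bin, the value of $g$ at the left endpoint of that bin.

**(2) Sieve.** Let $\Theta$ be the set of functions that equal
$$P_k(w)=\tau\sum_{r=0}^dz_{kr}(qw-k)^r,\qquad z_{kr}\in\mathbb Z,\quad|z_{kr}|\le A/\tau,$$
on the knot interval starting at $k/q$, for $0\le k<q$. We require all coefficients of $P_{k+1}-P_k$, in powers of $qw-k$, to be at most $A\tau$ in absolute value.

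**(3) Penalty.** Let $\theta\in\Theta$, and let $f$ be $\theta-\alpha$ or $-\theta-\alpha$. A cell is *full* for $f$ if $f\ge-A\tau$ on it. It is *isolated* for $f$ if neither it nor an adjacent cell is full. Define
$$\mathrm{pen}(\theta)=\ell\sum_{f=\pm\theta-\alpha}\ \sum_{J\text{ isolated for }f}\ \sup_Jf_+^2.$$
This charges for short excursions beyond the threshold, and $\mathrm{pen}(0)=0$. The penalty of a vector is the sum of the penalties of its components.

**(4) Penalized estimator.** Return $\zeta(\hat\theta)$, where $\hat\theta$ minimizes
$$\|Y-\mathcal X\zeta(\theta)\|_n^2+\mathrm{pen}(\theta)$$
over the set $\Theta_s$ of vectors in $\Theta^p$ with at most $s$ nonzero components.

**(5) Iterative estimator, for $s=p$.** Write $i\in B$ for $W_i\in B$, and put $\Sigma_B=\sum_{i\in B}X_iX_i^T$. Return $0$ if some $\Sigma_B$ is singular. Otherwise, for $y\in\mathbb R^n$, let $\mathcal Ly$ be the vector step function equal to $\Sigma_B^{-1}\sum_{i\in B}X_iy_i$ on $B$. Starting from $\theta^0=0$, compute
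$$Z^t=\Pi\zeta(\theta^t)+\mathcal L\{Y-\mathcal X\zeta(\theta^t)\},$$
$$\theta_j^{t+1}\in\arg\min_{\theta\in\Theta}\big\{\|Z_j^t-\Pi\zeta(\theta)\|^2+\mathrm{pen}(\theta)\big\},\qquad j=1,\ldots,p.$$
Return $\zeta(\theta^T)$ with $T=\lceil\log_2n\rceil$.

The criterion in Step (5) is a sum over $k$ of terms depending only on $(P_{k-1},P_k,P_{k+1})$. Each $P_k$ has at most $Cn^{(d+1)/2}$ possible values, so dynamic programming finds an exact minimizer in polynomial time. The alternation between fitting residuals and projecting follows the idea of iterative hard thresholding (Blumensath and Davies, 2009). The sieve is a version of the net of Kolmogorov and Tikhomirov (1959).

## 5. Technical derivations

Throughout this section $\ell\le1/2$. The constants in Lemmas 1–3 do not depend on $C_1$ or $C_2$.

### 5.1 Properties of the sieve

**Lemma 1.** *The set $\Theta$ contains $0$, its members are bounded by $C$, and $\log|\Theta|\le Cq$. For every $\theta\in\mathbb F$ there is $\theta^*\in\Theta$ with $\|\theta^*-\theta\|_\infty\le A\tau$.*

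*Proof of Lemma 1.* The first two claims are immediate. There are at most $(2A/\tau+1)^{d+1}$ choices of $P_0$. The coefficients of $P_{k+1}-P_k$ are integer multiples of $\tau$, so each $P_k$ has at most $(2A+1)^{d+1}$ successors. This bounds $|\Theta|$.

For the last claim, expand the degree $d$ Taylor polynomial of $\theta$ at $k/q$ in powers of $qw-k$, and round its coefficients to multiples of $\tau$. The resulting $P_k$ is within $C\tau$ of $\theta$ on $[(k-1)/q,(k+1)/q]\cap[0,1]$, with $C$ independent of $A$. Thus $|P_{k+1}-P_k|\le C\tau$ on $[k/q,(k+1)/q]$. Equivalence of norms on polynomials of degree at most $d$ gives the coefficient constraints for large $A$. ∎

### 5.2 Properties of the penalty

We first bound the penalty at the true coefficient. There may be many short regions, so bounding each one separately is not enough.

**Lemma 2.** *Suppose that $\theta\in\mathbb F$, $\zeta(\theta)\in\mathbb H$, $\theta^*\in\Theta$ and $\|\theta^*-\theta\|_\infty\le A\tau$. Then $\mathrm{pen}(\theta^*)\le C\psi(2\ell)$.*

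*Proof of Lemma 2.* We treat $f=\theta-\alpha$ and $f^*=\theta^*-\alpha$; the other sign is identical. Call a component $I$ of $\{f>0\}$ *short* if $|I|<2\ell$, and put $h_I=\sup_If$.

A cell that meets a component of length at least $2\ell$ is equal or adjacent to a cell on which $f\ge0$. It is therefore not isolated for $f^*$. A short component meets at most three cells. Hence the contribution of $f^*$ to the penalty is at most
$$C\tau^2+C\ell\sum_{I\text{ short}}h_I^2.\tag{2}$$

Short end regions exist only if $\delta_{\rm end}<2\ell$. There are at most two, and $f$ vanishes at one endpoint of each. Thus $h_I\le C\ell^{\min(m,1)}$, and they contribute at most $C(\ell^{2m}+\ell^3)$ to (2).

Short interior regions exist only if $\delta_{\rm int}<2\ell$, and $f$ vanishes at both endpoints of each. With $\mu=\min(m,5/2)$, we claim that
$$\sum_{I\text{ short, interior}}h_I^2\le C\ell^{2\mu-1}.\tag{3}$$
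If $\mu\le2$, then $h_I\le L|I|^\mu$, by the Hölder condition and, for $\mu>1$, Rolle's theorem. Now (3) follows from $2\mu>1$ and $\sum|I|\le1$.

If $\mu>2$, put $\gamma=2\mu-4\in(0,1]$, and note that $f''$ is Hölder of order $\gamma/2$ with constant $L$. Take any finite collection $I_1,\ldots,I_k$ of short interior regions, ordered from left to right. For $r<k$, let $D_r$ be the length of the convex hull of $I_r\cup I_{r+1}$. Then $\sum_rD_r\le2$.

At a maximizer of $f$ in $I_r$ we have $f''\le0$. Between this point and a maximizer in $I_{r+1}$, the function $f$ has a local minimum, where $f''\ge0$. So $f''$ vanishes somewhere in the convex hull, and $\sup_{I_r}|f''|\le LD_r^{\gamma/2}$. Since $h_I\le|I|^2\sup_I|f''|$ and $|I_r|\le\min(2\ell,D_r)$,
$$h_{I_r}^2\le L^2|I_r|^4D_r^\gamma\le L^2(2\ell)^{3+\gamma}D_r\qquad(r<k).$$
Also $h_{I_k}^2\le C\ell^4\le C\ell^{3+\gamma}$. Summing proves (3), because $3+\gamma=2\mu-1$.

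The interior regions thus contribute at most $C(\ell^{2m}+\ell^5)$ to (2). The lemma follows from (1). ∎

We next show that the difference of two sieve functions with small penalties varies little within bins. Define
$$V(g)^2=b\sum_B\mathrm{TV}_B(g)^2,$$
summed also over components if $g$ is a vector. Clearly $\|g-\Pi g\|\le V(g)$.

**Lemma 3.** *For $\theta,\vartheta\in\Theta$ and $\Delta=\zeta(\theta)-\zeta(\vartheta)$,*
$$V(\Delta)^2\le\frac CK\big\{\|\Delta\|^2+\tau^2+\mathrm{pen}(\theta)+\mathrm{pen}(\vartheta)\big\}.$$

*Proof of Lemma 3.* On a cell $J$, the function $\Delta$ is continuous and has at most $4d+1$ polynomial pieces of degree at most $d$. It therefore has a bounded number of monotone pieces, and $\sum_{B\subset J}\mathrm{TV}_B(\Delta)\le C\sup_J|\Delta|$. Since $b=\ell/K$, it suffices to prove
$$\ell\sum_J\sup_J\Delta^2\le C\big\{\|\Delta\|^2+\tau^2+\mathrm{pen}(\theta)+\mathrm{pen}(\vartheta)\big\}.\tag{4}$$

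As $\zeta$ is the sum of two nondecreasing functions,
$$|\Delta|=|(\theta-\alpha)_+-(\vartheta-\alpha)_+|+|(-\theta-\alpha)_+-(-\vartheta-\alpha)_+|.$$
Thus $|\Delta|$ is a sum of four functions $H=(f_+-g_+)_+$, where $(f,g)$ is one of the two pairs displayed, in either order. In each case
$$|f_+-g_+|\le|\Delta|,\qquad H\le\min(f_+,|f-g|).$$
We bound $\ell\sum_J\sup_JH^2$. Cells that are isolated for $f$ contribute at most the corresponding penalty.

For any other cell $J$, choose an equal or adjacent cell $J'$ that is full for $f$, and put
$$a=\min\Big(\sup_{J'}|f|,\ \sup_{J'}|f-g|\Big).$$
On $J'$, both $f$ and $f-g$ are polynomials of degree at most $d$. By the constraint in Step (2), they differ on $J$ from the continuations of these polynomials by at most $C\tau$. Equivalence of polynomial norms gives
$$\sup_JH\le C(a+\tau).\tag{5}$$

The Remez inequality (Borwein and Erdélyi, 1995) gives $\sup_{J'}|P|\le(4\ell/|E|)^d\sup_E|P|$ for a polynomial $P$ of degree at most $d$ and a set $E\subset J'$ of measure $|E|>0$. Hence $|P|\ge c\sup_{J'}|P|$ outside a subset of $J'$ of measure at most $\ell/4$. Applying this to $f$ and $f-g$, we find that $\min(|f|,|f-g|)\ge ca$ on at least half of $J'$.

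Since $J'$ is full, $|f_+-f|\le A\tau$ there. Moreover, $f-g_+$ equals $f$ or $f-g$ at every point. So on that half of $J'$,
$$|\Delta|\ge|f_+-g_+|\ge\min(|f|,|f-g|)-A\tau\ge ca-A\tau.$$
It follows that $\ell a^2\le C\int_{J'}\Delta^2+C\ell\tau^2$. Each $J'$ is chosen by at most three cells. Combining this with (5) and summing proves (4). ∎

## 6. Technical proofs

The lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 4.** *Assume (A1) and (A2). Let $\phi_1,\ldots,\phi_k$ vanish outside disjoint intervals of length $h$, with $\|\phi_r\|^2=v>0$. Suppose that, for a fixed function $\beta^0$ and all $a_{jr}\in[-1,1]$,*
$$\beta_j=\beta^0+\sum_{r=1}^ka_{jr}\phi_r\quad(j\le s),\qquad\beta_j=0\quad(j>s)$$
*defines an element of $\mathbb B$. Suppose also that either (a) $Mnh\le s/2$, or (b) the errors are normal and $nv\le C$. Then every estimator satisfies*
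$$\sup_{\beta\in\mathbb B}\Pr(\|\hat\beta-\beta\|^2\ge c\,skv)\ge c.$$

*Proof of Lemma 4.* Give the $a_{jr}$ independent priors with density $\cos^2(\pi a/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let $\hat a_{jr}$ be $v^{-1}\int(\hat\beta_j-\beta^0)\phi_r$, truncated to $[-1,1]$. By Bessel's inequality,
$$\|\hat\beta-\beta\|^2\ge vQ,\qquad Q=\sum_{j,r}(\hat a_{jr}-a_{jr})^2\le4sk.$$
Since $Q$ is bounded in this way, it suffices to show that $\mathrm EQ\ge c\,sk$ under the prior.

Condition on the design. Let $a_r=(a_{jr})_{j\le s}$, let $\tilde X_i$ hold the first $s$ entries of $X_i$, and put
$$G_r=\sum_i\phi_r(W_i)^2\tilde X_i\tilde X_i^T.$$

In case (a), condition also on the errors, and let $u$ be a unit vector in $\ker G_r$. Moving $a_r$ in direction $u$ changes no response, and hence does not change $\hat a_r$. Let $S_u$ be the derivative of the log prior density in this direction. Integration by parts gives $\mathrm E\{u^T(\hat a_r-a_r)S_u\}=1$, while $\mathrm ES_u^2=\pi^2$. By the Cauchy–Schwarz inequality, $\mathrm E\{u^T(\hat a_r-a_r)\}^2\ge\pi^{-2}$. Summing over an orthonormal basis of each kernel and removing the conditioning,
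$$\mathrm EQ\ge\pi^{-2}\sum_r\mathrm E\dim\ker G_r.\tag{6}$$
The rank of $G_r$ is at most the number of $W_i$ in the $r$th interval. Therefore $\mathrm E\dim\ker G_r\ge s-Mnh\ge s/2$.

In case (b), apply the same argument in a coordinate direction, using the score of the joint density of the parameters and responses. Conditionally on the design, it gives
$$\mathrm E(\hat a_{jr}-a_{jr})^2\ge\{\pi^2+(G_r)_{jj}/\sigma^2\}^{-1}.$$
Since $\mathrm E(G_r)_{jj}\le M^2nv\le C$, Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.* It suffices to obtain each term of $\psi$ separately. Put $h=c_0s/n\le1/2$, so that condition (a) of Lemma 4 holds, and put $\gamma=\min(\alpha,L-\alpha)/6$.

If $\delta_{\rm end}<h$, take
$$\theta_j(w)=\alpha+\gamma(2+a_j)(h-w),\qquad|a_j|\le1.$$
These functions are positive and belong to $\mathbb F$. The only nonzero region of $\zeta(\theta_j)$ is $[0,h)$. Lemma 4 applies with $k=1$, $\phi_1=\gamma(h-w)_+$, $\beta^0=2\phi_1$ and $v=\gamma^2h^3/3$. This gives the term $sh^3$.

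If $\delta_{\rm int}<h$, take instead
$$\theta_j(w)=\alpha+\gamma(2+a_j)\{h^2/4-(w-1/2)^2\}.\tag{7}$$
These functions are also positive and belong to $\mathbb F$. There is a single nonzero region, which is interior and has length $h$. Now $v=\gamma^2h^5/30$, and we obtain $sh^5$.

For the remaining terms, fix a nonzero infinitely differentiable function $\chi$ with compact support in $(0,1)$. For any $h\in(0,1]$, put $k=\lfloor1/h\rfloor$ and
$$\phi_r(w)=\gamma'h^m\chi(w/h-r+1),\qquad\theta_j=\frac{\alpha+L}2+\sum_{r=1}^ka_{jr}\phi_r.$$
For a small constant $\gamma'$, we have $\theta_j\in\mathbb F$ and $\theta_j>\alpha$ everywhere. Then $\zeta(\theta_j)=\theta_j-\alpha\in\mathbb H$, with $v\asymp h^{2m+1}$ and $kv\asymp h^{2m}$. Apply Lemma 4(a) with $h=c_0s/n$, and Lemma 4(b) with $h=n^{-1/(2m+1)}$. Only the last application uses normal errors. ∎

For the upper bound we need to control the design within bins. The control must be uniform over the locations at which the coefficients reach zero. A direct union bound over these locations would lose a factor $\log N$, which we avoid by chaining.

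**Lemma 5.** *Assume (A1), (A2), Case I or II, and $\ell\le1/2$. If $C_1$ is large, there is an event $\mathcal E$, depending only on the design and with $\Pr(\mathcal E^c)\le C/n$, on which*
$$v^T\Sigma_Bv\ge c\,nb\,|v|^2,\tag{8}$$
$$\|\mathcal X(g-\Pi g)\|_n^2\le C\Lambda V(g)^2.\tag{9}$$
*These hold for all bins $B$, and for all vectors $v$ and functions $g$ with at most $2s$ nonzero components. The constants do not depend on $C_2$.*

*Proof of Lemma 5.* There are at most $n$ bins, and $nb\ge C_1\log n$. By the binomial Chernoff bound, with probability at least $1-C/n$ every bin contains between $nb/(2M)$ and $2Mnb$ observations. Condition on such values of $W_1,\ldots,W_n$.

Put $s'=\min(2s,p)$. There are at most $(ep/s)^{2s}$ sets $S$ of $s'$ coordinates. Fix one such $S$ and a bin $B$, and label the observations in $B$ as $1,\ldots,k$ in increasing order of $W_i$. We use the standard fact that the unit sphere of $\mathbb R^r$ has an $\eta$-net with at most $(1+2/\eta)^r$ points (Vershynin, 2018).

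*Proof of (8).* In Case I, for a fixed unit vector $v$, the variables $(X_i^Tv)^2$ are independent and uniformly sub-exponential, with means at least $1/M$. By Bernstein's inequality, their sum is within $k/(4M)$ of its mean except with probability $2e^{-ck}$. A $1/4$-net then shows that the $S\times S$ block of $\Sigma_B$ is within $k/(2M)$ of its mean in operator norm, except with probability $2\cdot9^{s'}e^{-ck}$. A union bound over $S$ and $B$ proves (8).

In Case II we use the matrix Chernoff bound (Tropp, 2012). Suppose that independent positive semidefinite $p\times p$ matrices have norm at most $R$, and that the mean of their sum has eigenvalues in $[\mu_1,\mu_2]$. Then the sum has eigenvalues in $[\mu_1/2,2\mu_2]$, except with probability $2pe^{-\mu_1/(8R)}$. Here $R=M^2p$, $\mu_1=k/M$, $\mu_2=Mk$ and $p\le n$. For large $C_1$ this gives (8), and also $\|\Sigma_B\|_{\rm op}\le2Mk$, simultaneously for all bins.

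*Reduction of (9).* Let $g$ have its nonzero components in $S$, and put $\bar g=g-\Pi g$. We can write $\bar g_j(W_i)=\sum_{t\le i}r_{jt}$ with $\sum_t|r_{jt}|\le\mathrm{TV}_B(g_j)$. For $u\in\mathbb R^k$, exchanging sums and using the Cauchy–Schwarz inequality gives
$$\Big|\sum_iu_iX_i^T\bar g(W_i)\Big|\le G(u)\Big\{\sum_j\mathrm{TV}_B(g_j)^2\Big\}^{1/2},\qquad G(u)^2=\sum_{j\in S}\max_t\Big(\sum_{i\ge t}u_iX_{ij}\Big)^2.$$
Thus (9) follows by summing over bins once we show that
$$\sup_{|u|=1}G(u)^2\le C\Lambda nb\quad\text{for all }S\text{ and }B.\tag{10}$$

*Proof of (10) in Case II.* Consider the dyadic partitions of $\{1,\ldots,k\}$, counted from the right. Every tail $\{t,\ldots,k\}$ is a disjoint union of blocks, at most one from each of at most $1+\log_2k$ partitions. For the blocks $I$ of one partition and $|u|=1$,
$$\sum_j\max_I\Big(\sum_{i\in I}u_iX_{ij}\Big)^2\le\sum_I\Big|\sum_{i\in I}u_iX_i\Big|^2\le\|\Sigma_B\|_{\rm op}.$$
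Minkowski's inequality gives (10). This is the classical Rademacher–Menshov argument.

*Proof of (10) in Case I.* The conditional means of the $X_i$ have squared norm at most $M$. By the Cauchy–Schwarz inequality, they contribute at most $(Mk)^{1/2}$ to $G(u)$. We may therefore center the $X_i$, after which (A4) gives $\mathrm E\exp(z^TX_i)\le\exp(C|z|^2)$ for all $z$.

Fix a unit vector $u$. As in Christ and Kiselev (2001), we divide the indices according to the mass $u_i^2$. Put $\omega(t)=\sum_{i\ge t}u_i^2$ for $1\le t\le k+1$. For $l\ge0$, let $\pi_l(t)$ be the largest $t'$ with $\lfloor2^l\omega(t')\rfloor=\lfloor2^l\omega(t)\rfloor$, and let $\pi_{-1}(t)=k+1$.

As $t$ varies, the index intervals $[\pi_l(t),\pi_{l-1}(t))$ form a family $\mathcal D_l$ with at most $2^{l+1}$ members. Each member $I$ has $\sum_{i\in I}u_i^2\le2^{1-l}$. For fixed $t$, these intervals partition $\{t,\ldots,k\}$ as $l$ varies, apart from indices with $u_i=0$. Hence
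$$G(u)\le\sum_{l\ge0}G_l,\qquad G_l^2=\sum_{j\in S}\max_{I\in\mathcal D_l}\Big(\sum_{i\in I}u_iX_{ij}\Big)^2.$$

Now $G_l$ is at most twice the maximum of the variables
$$\sum_iu_i\sum_{j\in S}z_j\,\mathcal I(i\in I_j)X_{ij},$$
where each $I_j$ ranges over $\mathcal D_l$ and $z$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^S$. There are at most $(5\cdot2^{l+1})^{s'}$ such variables. Each is sub-Gaussian with variance proxy
$$C\sum_jz_j^2\sum_{i\in I_j}u_i^2\le C2^{-l}.$$
So for $x>0$ we have $G_l^2\le C2^{-l}\{(l+1)s'+x\}$, except with probability $e^{-x-l}$. Summing over $l$ gives $G(u)^2\le C(s'+x)$, except with probability $2e^{-x}$.

Since $G$ is a seminorm, its supremum over the unit sphere is at most twice its maximum over a $1/2$-net of size at most $5^k$. Take $x=k\log5+nb$. Then (10) fails with probability at most $2n(ep/s)^{2s}e^{-nb}$, which is at most $2/n$ when $C_1\ge2$. ∎

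*Proof of Theorem 2.* If $\ell>1/2$, the loss is at most $sL^2\le Cs\psi(2\ell)$. Since $2\ell\le CN\Lambda/n$, the bound holds. Assume from now on that $\ell\le1/2$.

Fix $\beta\in\mathbb B$. Choose $\theta^*\in\Theta_s$ componentwise by Lemma 1, with $\theta_j^*=0$ when $\beta_j=0$. Put
$$\beta^*=\zeta(\theta^*),\qquad e=\mathcal X(\beta-\beta^*),\qquad\Gamma=s\tau^2+\mathrm{pen}(\theta^*).$$
By (A2), (1) and Lemma 2,
$$\mathrm E\|e\|_n^2+\Gamma+sq/n\le Cs\psi(2\ell).\tag{11}$$

For $\theta\in\Theta_s$, define
$$\Delta_\theta=\zeta(\theta)-\beta^*,\qquad D(\theta)=\|\Pi\Delta_\theta\|^2+\mathrm{pen}(\theta).$$
Apply Lemma 3 to the at most $2s$ nonzero components of $\Delta_\theta$, and use $\|\Delta_\theta\|^2\le2\|\Pi\Delta_\theta\|^2+2V(\Delta_\theta)^2$. For large $C_2$, the last term can be absorbed into the left side, giving
$$\Lambda V(\Delta_\theta)^2\le\frac C{C_2}\{D(\theta)+\Gamma\},\qquad\|\zeta(\theta)-\beta\|^2\le C\{D(\theta)+\Gamma\}.\tag{12}$$
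The constants in (12), and those multiplying $\Lambda V^2$ below, do not depend on $C_2$.

Both estimators have loss at most $Cs$, so $\mathcal E^c$ contributes at most $Cs/n$ to the risk. It remains to bound $D$ on $\mathcal E$. We use the fact that the largest square among $r$ centered sub-Gaussian variables of variance proxy $v$ has mean at most $Cv\log(2r)$. Ratios $0/0$ are read as $0$.

*Penalized estimator.* Let
$$\Xi=\max_{\theta\in\Theta_s}\frac{|\langle\epsilon,\mathcal X\Delta_\theta\rangle_n|}{\|\mathcal X\Delta_\theta\|_n}.$$
Since $|\Theta_s|\le\binom ps|\Theta|^s$, Condition (A3) gives $\mathrm E\,\Xi^2\le Cs\{q+\log(ep/s)\}/n$. Comparing the criterion at $\hat\theta$ and $\theta^*$,
$$\|\mathcal X\Delta_{\hat\theta}\|_n^2+\mathrm{pen}(\hat\theta)\le2(\Xi+\|e\|_n)\|\mathcal X\Delta_{\hat\theta}\|_n+\mathrm{pen}(\theta^*).$$
The left side is therefore at most $8\Xi^2+8\|e\|_n^2+2\Gamma$. On $\mathcal E$, (8) and (9) give
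$$\|\Pi\Delta_{\hat\theta}\|^2\le C\|\mathcal X\Pi\Delta_{\hat\theta}\|_n^2\le C\|\mathcal X\Delta_{\hat\theta}\|_n^2+C\Lambda V(\Delta_{\hat\theta})^2.$$
By (12), the last term is at most $\{D(\hat\theta)+\Gamma\}/2$ for large $C_2$. Hence $D(\hat\theta)\le C(\Xi^2+\|e\|_n^2+\Gamma)$ on $\mathcal E$. Together with (11) and (12), this proves the bound.

*Iterative estimator.* Here $s=p$. On $\mathcal E$, (8) gives $\|\mathcal Ly\|\le C\|y\|_n$ for all $y$. Also $\mathcal L\mathcal X\Pi g=\Pi g$ for all $g$. Consequently,
$$Z^t=\Pi\beta^*+\xi+\rho^t,\qquad\xi=\mathcal L\epsilon,\qquad\rho^t=\mathcal Le-\mathcal L\mathcal X(\Delta_{\theta^t}-\Pi\Delta_{\theta^t}).$$
By (9) and (12),
$$\|\rho^t\|^2\le C\|e\|_n^2+\frac C{C_2}\{D(\theta^t)+\Gamma\}.\tag{13}$$

Condition on a design in $\mathcal E$. For a scalar step function $u$ with values $u_B$, the variable $\int u\xi_j$ is a linear combination of the errors. By (A3) and (8), it is sub-Gaussian with variance proxy
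$$\sigma^2b^2\sum_Bu_B^2(\Sigma_B^{-1})_{jj}\le C\|u\|^2/n.$$
Let $\Xi_j$ be the maximum of $|\int u\xi_j|/\|u\|$ over $u=\Pi\{\zeta(\theta)-\beta_j^*\}$, $\theta\in\Theta$. It does not depend on $t$, and its conditional second moment is at most $Cq/n$.

Compare the criterion in Step (5) at $\theta_j^{t+1}$ and $\theta_j^*$. With $u=\Pi\{\zeta(\theta_j^{t+1})-\beta_j^*\}$, we get
$$\|u\|^2+\mathrm{pen}(\theta_j^{t+1})\le2(\Xi_j+\|\rho_j^t\|)\|u\|+\mathrm{pen}(\theta_j^*).$$
Rearranging and summing over $j$ gives $D(\theta^{t+1})\le8\sum_j\Xi_j^2+8\|\rho^t\|^2+2\Gamma$. For large $C_2$, (13) now yields
$$D(\theta^{t+1})\le\tfrac12D(\theta^t)+C\Big(\sum_j\Xi_j^2+\|e\|_n^2+\Gamma\Big).$$
Since $D(0)\le Cp$ and $2^{-T}\le1/n$, we obtain $\mathrm E\{D(\theta^T)\mathcal I(\mathcal E)\}\le Cp\psi(2\ell)$ from (11). The risk bound follows from (12), and the operation count was given in Section 4. ∎

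*Proof of Corollary 1.* Theorem 1 gives $\mathcal R\ge cp\psi(c_0p/n)$. Theorem 2 gives $\mathcal R\le Cp\psi\{C(p+\log n)/n\}$. If $p\ge\log n$, the latter is at most $Cp\psi(C_0p/n)$ for a suitable $C_0$. If $p<\log n$, it is at most $Cpn^{-2m/(2m+1)}$, because every power of $t$ in $\psi$ exceeds one. Evaluating the indicators in each row, with $p/n\le1$, gives the table. The last two statements follow by comparing terms and using $\kappa\le2m$. ∎

## 7. Additional results for sparse models and bounded covariates

Assume (A1), (A2), normal errors and $s\le n$. Suppose that either Case I holds with $p$ bounded by a fixed power of $n$, or Case II holds. In the unrestricted model, Theorems 1 and 2 then show that $\mathcal R$ equals
$$s\,\{n^{-2m/(2m+1)}+(s/n)^{\min(2m,3)}\}$$
up to a power of $\log n$. The other two rows of Corollary 1 extend in the same way, with $p$ replaced by $s$ and the sufficient length $C_0p/n$ replaced by $CN\Lambda/n$. We have not determined the exact logarithmic factors in these settings, and we make no computational claim for $s<p$.

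Under (A4′) in place of (A4), a logarithm in the sufficient length is unavoidable. Let $p$ be a power of two, let $W$ be uniform, and let $X$ be an independent, uniformly chosen row of a $p\times p$ Hadamard matrix. Then (A1), (A2) and (A4′) hold.

Use the family (7) with $s=p$ and $\delta_{\rm int}\le h\le1/2$. Every row that is not drawn inside the nonzero region lies in $\ker G_1$. So $\mathrm E\dim\ker G_1=p(1-h/p)^n$, and (6) gives
$$\mathcal R\ge c\,p\,h^5e^{-2nh/p}.$$
Now take $m>5/2$, $p\asymp n^{2m/(2m+1)}$ and $\delta_{\rm end}=\delta_{\rm int}=h=\eta p\log n/n$, where $0<2\eta<(2m-5)/(2m+1)$. For large $n$ we obtain
$$\mathcal R\ge c\,p\,n^{-5/(2m+1)-2\eta},$$
which exceeds the rate in the last row of Corollary 1 by a power of $n$. Thus order $p$ observations per nonzero region suffice for sub-Gaussian covariates, while bounded covariates can require order $p\log n$.
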